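\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\Px}{\mathbf{P}_{\mathbf{x}}}
\newcommand{\Py}{\mathbf{P}_{\mathbf{y}}}

\title{A short convergence proof for Koopman-based lifting identification from noise-free data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lifting method of Mauroy and Goncalves estimates a vector field from the logarithm of a data-driven Koopman matrix. For noise-free uniform samples and a complete basis containing the coordinate functions, they showed that the $L^2$ error vanishes almost surely when, in this order, the sampling period tends to zero, the number of samples to infinity, and the number of basis functions to infinity. For a polynomial vector field and a large enough monomial basis, the first limit suffices.

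We give an elementary proof of both statements. For small sampling periods, the lifting estimate is exactly a finite-difference regression multiplied by a matrix that tends to the identity. This factorization replaces all the semigroup arguments. It uses no derivative of the basis functions and no invariant set, and it also gives the corresponding result for the dual method with differentiable bases.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Recovering a differential equation from snapshots of its solutions is a basic task in data-driven modeling. \emph{Direct} methods, such as SINDy \cite{Brunton}, regress measured or estimated velocities on a library of functions. The \emph{indirect} method of Mauroy and Goncalves \cite{MG_CDC,MG} takes another route. It approximates the Koopman operator by a matrix, as in Extended Dynamic Mode Decomposition (EDMD) \cite{Williams}, and reads the vector field in the logarithm of that matrix. Its main theoretical guarantee is \cite[Theorem~1]{MG}, which asserts convergence for noise-free data as the sampling period vanishes and the dataset and the basis grow.

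The original proof is operator-theoretic. It establishes strong continuity of the Koopman semigroup on $L^2$, introduces the exponential of the projected generator, compares the two evolutions by a Duhamel formula, and then compares their logarithms. Mauroy \cite[Proposition~1]{Mauroy} later adapted it to infinite-dimensional systems. That version dispenses with strong continuity, but it keeps the auxiliary exponential and both comparisons, and it does not give the $L^2$ statement for general bases. Recently, Ioannou, Sell, and Klus \cite{Ioannou} proved convergence of the coefficients identified from a Koopman superoperator, by an argument in three claims which uses the power series of the logarithm. The relations between the lifting method, generator EDMD, and SINDy are discussed in \cite{Klus_gEDMD}. Schemes that avoid the logarithm are analyzed in \cite{Bramburger,Meng}.

This note proves the whole of \cite[Theorem~1]{MG} by a short matrix computation. The starting point is an informal comment made after that theorem: for fast sampling, the method behaves like a first-order difference. We write this as an exact factorization, from which one sees that \emph{only one column of the lifted data has to be differentiated}. That column lists a coordinate of the state, so its derivative is given by the differential equation itself. The other columns only have to be continuous. We claim no novelty for the logarithmic series or for the large-sample step, which is the usual Gram matrix argument \cite{Williams,Klus_PF,Korda} and is included in full. The contribution is the reduction of the theorem to these two ingredients.

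Besides being shorter, the proof needs fewer hypotheses. The basis functions may be nondifferentiable, the sampling set need not be invariant, and the flow need not be invertible or nonsingular. Like the original result, it says nothing about noisy data or about convergence at a fixed sampling period.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:main} contains the theorem and its proof. Two by-products follow: a bound that is uniform in the number of samples (Section~\ref{sec:extension}) and a proof for the dual method (Section~\ref{sec:dual}). Section~\ref{sec:conclusion} concludes.

\section{Identification from lifted snapshots}
\label{sec:setting}

\subsection{Problem statement}

Let $X\subset\mathbb{R}^n$ be a compact set of positive Lebesgue measure, equipped with the uniform probability measure $\mu$. Fix $j\in\{1,\dots,n\}$. The unknown is the component $F_j\in L^2(X)$ of the vector field of
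\begin{equation}
\label{eq:system}
\dot{\ve{x}}=\ve{F}(\ve{x})\,,\qquad \ve{x}\in\mathbb{R}^n\,.
\end{equation}
For $\ve{x}\in X$, let $\varphi^t(\ve{x})$ be a solution starting at $\ve{x}$, defined for small $t\geq0$. The main proof uses only that
\begin{equation}
\label{eq:derivative}
\lim_{t\downarrow0}\frac{\varphi^t(\ve{x})-\ve{x}}{t}=\ve{F}(\ve{x})\,.
\end{equation}
The points $\ve{x}_1,\ve{x}_2,\dots$ are drawn independently from $\mu$. The data are the first $K$ noise-free pairs $(\ve{x}_k,\ve{y}_k)$, where $\ve{y}_k=\varphi^{T_s}(\ve{x}_k)$ and $T_s>0$ is the sampling period.

\subsection{Basis functions}

The basis functions $g_1,g_2,\ldots:\mathbb{R}^n\to\mathbb{R}$ are continuous, and linearly independent in $L^2(X)$. We set
\begin{equation*}
\ve{g}=(g_1,\dots,g_N)^T\,,\qquad \mathcal{F}_N=\operatorname{span}\{g_1,\dots,g_N\}\,,
\end{equation*}
and write $f_j$ for the $j$th coordinate function. The symbol $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2(X)$ norm of a function or the spectral norm of a matrix.

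\subsection{Standard facts}

Apart from linear algebra, we rely on three textbook results.
\begin{enumerate}
\item \textbf{Logarithmic series.} If $\|\ve{E}\|<1$, the principal logarithm of $\ve{I}+\ve{E}$ is $\ve{E}-\ve{E}^2/2+\ve{E}^3/3-\cdots$ (see e.g. \cite[Chapter~11]{Higham}). In other words,
\begin{equation}
\label{eq:log}
\log(\ve{I}+\ve{E})=\ve{S}(\ve{E})\,\ve{E}\,,\quad
\ve{S}(\ve{E})=\sum_{r=0}^{\infty}\frac{(-\ve{E})^r}{r+1}\,,
\end{equation}
and $\ve{S}(\ve{E})\to\ve{I}$ as $\ve{E}\to\ve{0}$.
\item \textbf{Strong law of large numbers.} Averages of independent copies of an integrable random variable converge to its mean with probability one.
\item \textbf{Zeros of polynomials.} The zero set of a nonzero real polynomial in several variables has Lebesgue measure zero.
\end{enumerate}

\section{The main lifting method}
\label{sec:main}

\subsection{Description of the method}

Suppose that $g_l=f_j$ for some index $l$, and let $K\geq N\geq l$. Algorithm~1 of \cite{MG} has three steps.

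\subsubsection{Lifting of the data}
Form the $K\times N$ matrices $\Px$ and $\Py$ whose $k$th rows are $\ve{g}(\ve{x}_k)^T$ and $\ve{g}(\ve{y}_k)^T$.

\subsubsection{Identification of the Koopman operator}
Compute $\Px^\dagger\Py$, where $\dagger$ is the pseudoinverse. This matrix is the least squares approximation on $\mathcal{F}_N$ of the operator $f\mapsto f\circ\varphi^{T_s}$.

\subsubsection{Identification of the vector field}
With the principal logarithm and the $l$th unit vector $\ve{e}_l$, return
\begin{equation}
\label{eq:estimator}
\hat{\ve{w}}=\frac{1}{T_s}\log(\Px^\dagger\Py)\,\ve{e}_l\,,\qquad
\hat F_j=\ve{g}^T\hat{\ve{w}}\,.
\end{equation}

\subsection{Theoretical results}

\begin{theorem}
\label{thm:main}
Consider the setting of Section~\ref{sec:setting} (independent uniform samples, no noise, continuous and linearly independent basis functions), with $g_l=f_j$ and $K\geq N\geq l$.

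(i) If the span of $g_1,g_2,\dots$ is dense in $L^2(X)$, then with probability one
\begin{equation*}
\lim_{N\to\infty}\lim_{K\to\infty}\lim_{T_s\to0}\|\hat F_j-F_j\|=0\,,
\end{equation*}
where, for each $N$, the innermost limit exists for all large $K$.

(ii) If the basis functions are monomials and $F_j=\ve{g}^T\ve{w}$ for some $\ve{w}\in\mathbb{R}^N$, then with probability one
\begin{equation*}
\lim_{T_s\to0}\hat{\ve{w}}=\ve{w}\qquad\text{for every }K\geq N\,.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\ve{v}=(F_j(\ve{x}_1),\dots,F_j(\ve{x}_K))^T$, and suppose first that $\Px$ has rank $N$. Then $\Px^\dagger\Px=\ve{I}$, so that
\begin{equation*}
\Px^\dagger\Py=\ve{I}+\ve{E}\,,\qquad \ve{E}=\Px^\dagger(\Py-\Px)\,.
\end{equation*}
As $T_s\to0$, we have $\ve{E}\to\ve{0}$ by continuity of $\ve{g}$. The vector $\ve{d}=(\Py-\Px)\ve{e}_l/T_s$ has entries $(f_j(\ve{y}_k)-f_j(\ve{x}_k))/T_s$, so $\ve{d}\to\ve{v}$ by \eqref{eq:derivative}. Hence \eqref{eq:log} applies for small $T_s$ and gives
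\begin{equation}
\label{eq:key}
\boxed{\;\hat{\ve{w}}=\ve{S}(\ve{E})\,\Px^\dagger\ve{d}\;\xrightarrow[T_s\to0]{}\;\Px^\dagger\ve{v}\,.\;}
\end{equation}

(i) Fix $N$. Products of $L^2$ functions are integrable, so the strong law shows that, with probability one as $K\to\infty$,
\begin{align*}
\tfrac1K\Px^T\Px&\to\ve{G}=\textstyle\int_X\ve{g}\,\ve{g}^T d\mu\,,\\
\tfrac1K\Px^T\ve{v}&\to\ve{b}=\textstyle\int_X\ve{g}\,F_j\,d\mu\,.
\end{align*}
The Gram matrix $\ve{G}$ is invertible by linear independence. Thus $\Px$ has rank $N$ for all large $K$, and
\begin{equation}
\label{eq:lln}
\Px^\dagger\ve{v}=(\Px^T\Px)^{-1}\Px^T\ve{v}\to\ve{G}^{-1}\ve{b}\,.
\end{equation}
Since $\int_X\ve{g}\,(F_j-\ve{g}^T\ve{G}^{-1}\ve{b})\,d\mu=\ve{0}$, the function $\ve{g}^T\ve{G}^{-1}\ve{b}$ is the orthogonal projection of $F_j$ onto $\mathcal{F}_N$. Therefore \eqref{eq:key} and \eqref{eq:lln} yield
\begin{equation*}
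\lim_{K\to\infty}\lim_{T_s\to0}\|\hat F_j-F_j\|=\min_{f\in\mathcal{F}_N}\|f-F_j\|\,.
\end{equation*}
With probability one this holds for all of the countably many $N$. The right-hand side tends to zero as $N\to\infty$, by density.

(ii) The determinant of the first $N$ rows of $\Px$ is
\begin{equation*}
\sum_{\sigma}\operatorname{sgn}(\sigma)\,g_{\sigma(1)}(\ve{x}_1)\cdots g_{\sigma(N)}(\ve{x}_N)\,.
\end{equation*}
Different permutations $\sigma$ contribute different monomials in the coordinates of $\ve{x}_1,\dots,\ve{x}_N$, so this is a nonzero polynomial and it vanishes with probability zero. Almost surely, then, $\Px$ has rank $N$ for every $K\geq N$. As $\ve{v}=\Px\ve{w}$, the limit in \eqref{eq:key} is $\ve{w}$.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{MG}, where it is assumed in addition that the basis functions are $C^1$, that $X$ is forward or backward invariant, and that the flow is invertible and nonsingular. The polynomial statement there concerns a field spanned by the first $N_F\leq N$ monomials. It is part~(ii) with $w_i=0$ for $i>N_F$.

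\begin{remark}[Rank of the data matrix]
If $\Px$ has rank less than $N$, then $\Px^\dagger\Py$ is singular and has no logarithm. So \eqref{eq:key} covers every sample on which the algorithm is defined. On any such sample and for any continuous basis, $F_j=\ve{g}^T\ve{w}$ implies $\hat{\ve{w}}\to\ve{w}$. The words ``for all large $K$'' in part~(i) are needed for the limit to make sense, since a basis function with small support may vanish at the first $K$ points. \hfill $\diamond$
\end{remark}

\begin{remark}[Extension by zero]
To define a semigroup when $X$ is backward invariant, \cite{MG} sets observables to zero outside $X$. We do not need this convention. Under the hypotheses of \cite{MG}, imposing it on the entries of $\Py$ would not change the result, for the following reason. The maps $\varphi^t$ form a group of homeomorphisms which send sets of positive Lebesgue measure to sets of positive measure. By backward invariance, $\varphi^t(\ve{x})\in X$ implies $\varphi^s(\ve{x})\in X$ for $0\leq s\leq t$. So every point of $X$ stays in $X$ for a positive time, except for those of the Borel set $Z=X\setminus\bigcup_{r\in\mathbb{N},\,r\geq1}\varphi^{-1/r}(X)$, which are outside $X$ at all positive times. The sets $\varphi^t(Z)$, $t>0$, are pairwise disjoint, because $\varphi^{t-s}(Z)$ misses $Z$ for $t>s$. Uncountably many disjoint sets cannot all have positive Lebesgue measure, so $Z$ is null. Almost surely, therefore, $\ve{y}_1,\dots,\ve{y}_K\in X$ for each $K$ and all small $T_s$, and $\Py$ is unaffected. \hfill $\diamond$
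\end{remark}

\subsection{Comparison with earlier proofs}

Table~\ref{tab:comparison} lists the ingredients of the three arguments. The proofs in \cite{MG,Mauroy} compare the Koopman matrix with the exponential of the projected generator on all of $\mathcal{F}_N$, and select the relevant observable at the end. In \eqref{eq:key} the column $\ve{e}_l$ is selected first, and the factor $1/T_s$ acts on this column alone. The matrix $\ve{E}$ may then tend to zero arbitrarily slowly.

\begin{table}[t]
\centering
\caption{Ingredients of the convergence proofs.}
\label{tab:comparison}
\begin{tabular}{lccc}
\hline\hline
 & \cite{MG} & \cite{Mauroy} & Here\\
\hline
Strong continuity of the semigroup & yes & no & no\\
Generator applied to the whole basis & yes & yes & no\\
Exponential of the projected generator & yes & yes & no\\
Duhamel-type comparison & yes & yes & no\\
Number of logarithms expanded & 2 & 2 & 1\\
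\hline
$L^2$ limit obtained for general bases & yes & no & yes\\
\hline\hline
\end{tabular}
\end{table}

For $C^1$ bases, one could also differentiate the whole matrix $\log(\Px^\dagger\Py)$ at $T_s=0$, which leads to the generator EDMD matrix of \cite{Klus_gEDMD}. This requires the derivatives $\ve{F}\cdot\nabla g_i$ of all the basis functions. The factorization shows that those with $i\neq l$ play no role and need not exist.

\section{Extension to simultaneous limits}
\label{sec:extension}

In Theorem~\ref{thm:main}, the sampling period vanishes before the dataset grows. When $\ve{F}$ is continuous on $\mathbb{R}^n$, the two limits can be taken together.

Let $X'$ be the set of points within distance one of $X$, and let $B>0$ bound $|\ve{F}|$ on $X'$. Solutions starting in $X$ extend to $0\leq t\leq1/B$, where they remain in $X'$ and satisfy $|\varphi^t(\ve{x})-\ve{x}|\leq Bt$. For $T_s\leq1/B$, define
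\begin{align*}
\omega&=\sup_{\ve{x}\in X}|\ve{g}(\varphi^{T_s}(\ve{x}))-\ve{g}(\ve{x})|\,,\\
\delta&=\sup_{\ve{x}\in X,\;0\leq t\leq T_s}|F_j(\varphi^{t}(\ve{x}))-F_j(\ve{x})|\,.
\end{align*}
Neither depends on $K$, and both tend to zero with $T_s$ by uniform continuity on $X'$.

\begin{proposition}
In the setting of Section~\ref{sec:setting}, let $\ve{F}$ be continuous on $\mathbb{R}^n$, let $g_l=f_j$, and fix $N\geq l$. Put $\kappa=\sqrt{K}\,\|\Px^\dagger\|$. If $\Px$ has rank $N$, $T_s\leq1/B$, and $\kappa\omega\leq1/2$, then
\begin{equation}
\label{eq:bound}
|\hat{\ve{w}}-\Px^\dagger\ve{v}|\leq\kappa^2B\,\omega+\kappa\,\delta\,.
\end{equation}
Consequently, with probability one, $\hat F_j$ converges in $L^2(X)$ to the orthogonal projection of $F_j$ onto $\mathcal{F}_N$ when $K\to\infty$ and $T_s\to0$ at arbitrary relative rates.
\end{proposition}

\begin{proof}
Each row of $\Py-\Px$ has norm at most $\omega$, so $\|\ve{E}\|\leq\kappa\omega\leq1/2$ and
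\begin{equation*}
\|\ve{S}(\ve{E})-\ve{I}\|\leq\frac12\sum_{r\geq1}\|\ve{E}\|^r\leq\kappa\omega\,.
\end{equation*}
The $k$th entry of $\ve{d}$ is the mean of $F_j(\varphi^t(\ve{x}_k))$ over $[0,T_s]$. Hence $|\Px^\dagger\ve{d}|\leq\kappa B$ and $|\Px^\dagger(\ve{d}-\ve{v})|\leq\kappa\delta$. Now \eqref{eq:bound} follows from
\begin{equation*}
\hat{\ve{w}}-\Px^\dagger\ve{v}=(\ve{S}(\ve{E})-\ve{I})\,\Px^\dagger\ve{d}+\Px^\dagger(\ve{d}-\ve{v})\,.
\end{equation*}
Almost surely, $\kappa^2=\|(\Px^T\Px/K)^{-1}\|\to\|\ve{G}^{-1}\|$ as $K\to\infty$. The last assertion thus follows from \eqref{eq:bound} and \eqref{eq:lln}.
\end{proof}

\section{The dual lifting method}
\label{sec:dual}

\subsection{Description of the method}

For $N\geq K$, Algorithm~2 of \cite{MG} multiplies the data matrices in the opposite order. With $\ve{z}=(f_j(\ve{x}_1),\dots,f_j(\ve{x}_K))^T$, it estimates $F_j(\ve{x}_k)$ by the $k$th entry $\hat v_k$ of
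\begin{equation*}
\hat{\ve{v}}=\frac{1}{T_s}\log(\Py\Px^\dagger)\,\ve{z}\,.
\end{equation*}
The coordinate $f_j$ is no longer required to be a basis function. Its role is played by $q=\ve{g}^T\Px^\dagger\ve{z}\in\mathcal{F}_N$.

\subsection{Theoretical results}

\begin{theorem}
\label{thm:dual}
In the setting of Section~\ref{sec:setting}, suppose that the basis functions are $C^1$ and that each nontrivial finite linear combination of them is nonzero $\mu$-almost everywhere. Then, with probability one, for all $N\geq K\geq k$,
\begin{equation}
\label{eq:dual}
\lim_{T_s\to0}\big(\hat v_k-F_j(\ve{x}_k)\big)=\big(\ve{F}\cdot\nabla(q-f_j)\big)(\ve{x}_k)\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $D_m=\det[g_i(\ve{x}_k)]_{i,k\leq m}$ and $D_0=1$. Given $\ve{x}_1,\dots,\ve{x}_{m-1}$, the determinant $D_m$ is a linear combination of $g_1(\ve{x}_m),\dots,g_m(\ve{x}_m)$ with last coefficient $D_{m-1}$. By induction, all $D_m$ are almost surely nonzero. Thus $\Px\Px^\dagger=\ve{I}$, and $\Py\Px^\dagger=\ve{I}+\widetilde{\ve{E}}$ with $\widetilde{\ve{E}}=(\Py-\Px)\Px^\dagger\to\ve{0}$ as $T_s\to0$. By \eqref{eq:log}, we have $\hat{\ve{v}}=\ve{S}(\widetilde{\ve{E}})\,\widetilde{\ve{E}}\ve{z}/T_s$ for small $T_s$. The $k$th entry of $\widetilde{\ve{E}}\ve{z}/T_s$ is $(q(\ve{y}_k)-q(\ve{x}_k))/T_s$, which tends to $(\ve{F}\cdot\nabla q)(\ve{x}_k)$. Subtracting $F_j=\ve{F}\cdot\nabla f_j$ gives \eqref{eq:dual}.
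\end{proof}

Both cases of \cite[Theorem~2]{MG} follow. If $N=K$ and $f_j\in\mathcal{F}_N$, then $\Px$ is invertible, $q=f_j$, and the limit \eqref{eq:dual} is zero. In the other case, the hypothesis of \cite{MG} includes that $\sup_X|\ve{F}\cdot\nabla(\widetilde P_Kf_j-f_j)|\to0$ as $N\to\infty$ and then $K\to\infty$. The projection $\widetilde P_K$ is defined there by $\xi(\widetilde P_Kf)=\sum_kc_kf(\ve{x}_k)$ for each continuous linear functional $\xi$ on $C(X)$, where $\ve{c}$ minimizes $|\xi(\ve{g})-\Px^T\ve{c}|$. Since $\ve{c}=(\Px^\dagger)^T\xi(\ve{g})$, we get $\xi(\widetilde P_Kf_j)=\ve{c}^T\ve{z}=\xi(q)$. Hence $\widetilde P_Kf_j=q$, and the right-hand side of \eqref{eq:dual} tends to zero.

\section{Conclusion}
\label{sec:conclusion}

For noise-free data and small sampling periods, the lifting estimate differs from a finite-difference regression by a matrix factor close to the identity. The convergence theorem of Mauroy and Goncalves then reduces to the consistency of ordinary least squares. The argument does not explain the experimental finding of \cite{MG} that the logarithm can outperform finite differences at moderate sampling periods. That question calls for a study of how the factor $\ve{S}(\ve{E})$ compensates the error of the difference quotient.

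\end{document}
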